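\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sur}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Diversity under habitat loss in a large dissipative Lotka-Volterra system: a quadratic law in the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Lotka-Volterra (LV) systems are a standard model of species-rich communities. Their diversity is understood when interactions are weak. When they are strong, the dynamics is expected to be chaotic, and one may ask whether diversity collapses. We consider $n$ species, initially at abundance one, whose interactions are i.i.d.\ with finite fourth moment and variance $1/(\alpha^2n)$. The parameter $\alpha$ is any nonincreasing function of time with a positive limit, and the mean interaction satisfies a dissipativity condition that prevents blow-up. We let $n\to\infty$ first. For $\alpha\le1$, we prove that the Hill number divided by $n$ never falls below $c\,\alpha^2/\log(e/\alpha)$, where $c$ is a universal constant, and that at large times it is at most of order $\alpha^2\log(e/\alpha)$. If species found below a small enough threshold at discrete censuses are removed for good, the logarithms disappear: the final proportion of surviving species lies between $c\,\alpha^2$ and $\alpha^2$. May's bound is thus attained up to a universal factor, however abruptly $\alpha$ decreases. The proofs combine a convexity property of the logistic equation with the non-reflexive Banach space of type 2 of Pisier and Xu.
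\end{abstract}

\section{Introduction}

May \cite{may} argued that a stable community whose interactions have variance $v$ cannot hold more than $1/v$ species. His argument is a constraint on equilibria. It does not say how many species are left when a community far above this limit is allowed to evolve.

Clenet, Massol and Najim \cite{cmn} studied the number of surviving species in a large Lotka-Volterra (LV) system with $v=1/(\alpha^2n)$. For $\alpha>\sqrt2$, their heuristics gives a proportion of survivors that can be written
\begin{equation}\label{eq:pstar}
p^*(\alpha)=\Phi(\delta^*),\qquad\text{where}\quad \E(Z+\delta^*)_+^2=\alpha^2 .
\end{equation}
Here $Z$ is standard Gaussian, with distribution function $\Phi$. They also modelled a loss of habitat by a drop of $\alpha$ for a fixed matrix, and simulated the resulting fall of the Hill number.

Formula \eqref{eq:pstar} agrees with the predictions of statistical physics \cite{opper,bunin,galla}. The underlying law of the abundances has since been proved for Gaussian matrices at weak interactions \cite{ahmn,ghn}. For $\alpha<1/\sqrt2$, the same physics literature predicts that the equilibrium description fails. Fluctuations then persist and push most species to very low abundances \cite{royDMFT,pirey}. With an extinction cutoff, simulations and mean-field arguments indicate that species are lost until the fluctuations stop \cite{roy}; see \cite{park} for a model with demographic noise and \cite{pettersson} for a study of collapse at increasing interaction strength. Each extinction perturbs the other species and may cause further extinctions, so this process could a priori end far below May's bound. We know of no rigorous estimate showing that it does not.

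The purpose of this article is to prove such lower bounds on diversity, at every interaction strength and uniformly in time.

\subsection*{Model and assumptions.}

We consider the time-dependent system of \cite[Section 4]{cmn},
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\big(1-x_k+(B_t\bs x)_k\big),\quad k\in[n],\qquad
B_t=\frac{A}{\alpha(t)\sqrt n}+\frac\mu n\bs1\bs1^T ,
\end{equation}
started from $\bs x(0)=\bs1$, the equilibrium in the absence of interactions. The following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] The entries of $A$ are i.i.d., with a fixed law of mean zero, variance one and finite fourth moment.
\item[(A2)] The function $\alpha:[0,\infty)\to(0,\infty)$ is right-continuous and nonincreasing, with limit $\alpha_\infty>0$.
\item[(A3)] (Dissipativity.) There is $\kappa\in(0,1)$ such that, with probability tending to one,
$$
\bs v^T\Big(I-\frac{A}{a\sqrt n}-\frac\mu n\bs1\bs1^T\Big)\bs v\ \ge\ \kappa\,\bs v^T\bs v\qquad\text{for all }\bs v\ge0\text{ and }a\ge\alpha_\infty .
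$$
\end{enumerate}
Assumption (A2) covers a constant strength, the step function of \cite{cmn}, and gradual losses of habitat.

\begin{rem}\label{rem:diss}
Assumption (A3) only concerns nonnegative vectors. It keeps the total abundance bounded and puts no restriction on the interaction strength: for every $\alpha_\infty>0$, it holds as soon as $\mu$ is negative enough (Appendix \ref{app:diss}). The stability condition of \cite{cmn} asks for the same inequality for all vectors, which forces $\alpha>\sqrt2$.
\end{rem}

To allow irreversible extinctions, fix a threshold $\eps\in[0,1)$ and deterministic times $0=t_0<t_1<\cdots$, with $t_j\to\infty$ and $t_{j+1}-t_j\le1$. At each \emph{census} $t_j$, $j\ge1$, we set
\begin{equation}\label{eq:census}
x_k(t_j)=x_k(t_j^-)\,\ind_{\{x_k(t_j^-)>\eps\}} .
\end{equation}
The censuses may be as frequent as one wishes, but neither they nor $\eps$ depend on $n$. For $\eps=0$ nothing is removed and the model is that of \cite{cmn}.

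We measure diversity by the set of living species and by the Hill number $e^{H'}$:
$$
\Sur_n(t)=\{k:\ x_k(t)>0\},\qquad
H'(t)=-\sum_k\frac{x_k(t)}{\sum_\ell x_\ell(t)}\log\frac{x_k(t)}{\sum_\ell x_\ell(t)} .
$$

\subsection*{Presentation of the main results.}

In both results, $n\to\infty$ is taken before $t\to\infty$. We write $\bar\alpha(t)=\min(1,\alpha(t))$, and $c>0$ is a universal constant.

\paragraph*{Diversity without a threshold.} For $\eps=0$, Theorem \ref{th:hill} shows that $e^{H'}/n$ has a deterministic limit $\mathcal D(t)$, and that
$$
\mathcal D(t)\ge\frac{c\,\bar\alpha(t)^2}{\log(e/\bar\alpha(t))}\quad\text{for every }t,\qquad
\limsup_{t\to\infty}\mathcal D(t)\le p^*(\alpha_\infty).
$$
Since $p^*(\alpha)\sim2\alpha^2\log(1/\alpha)$ as $\alpha\to0$, the long-time diversity is of order $\alpha_\infty^2$ up to logarithms. No convergence of the dynamics is assumed.

\paragraph*{The number of surviving species.} For a small enough threshold $\eps>0$, Theorem \ref{th:main} shows that $|\Sur_n(t)|/n$ has a limit $p(t)$, and that
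$$
p(t)\ge c\,\bar\alpha(t)^2\quad\text{for every }t,\qquad \lim_{t\to\infty}p(t)\le\alpha_\infty^2 .
$$
The lower bound is our main result. Its constant does not depend on the threshold, on $\mu$, on the law of the entries or on the history of the habitat. The upper bound is the one suggested by May's criterion. It is the easier half, and we prove it to show that the lower bound has the right order.

\subsection*{Notations}

We set $W=A/\sqrt n$, $g(t)=1/\alpha(t)$ and $g_\infty=1/\alpha_\infty$. Functions and products of vectors are taken componentwise, $\av{\bs v}=\frac1n\sum_kv_k$ and $\|\bs v\|_n^2=\av{\bs v^2}$. The Euclidean norm is $|\bs v|$ and the spectral norm is $\|W\|$. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. For an event $R$ of positive probability, $\PP_R$, $\E_R$, $\mathrm{var}_R$ and $\|\cdot\|_R$ denote the probability, expectation, variance and $L^2$ norm conditionally on $R$. The quadratic Wasserstein distance is $d_2$.

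\section{The mean-field process and a maximal inequality}\label{sec:tools}

\paragraph*{A primer on the mean-field limit.} In large dimension, $W$ acts as an isometry that turns every random variable into a Gaussian one. To make this precise, we use a probability space whose $\sigma$-field is generated by a filtration $(\mathcal F_k)_{k\ge0}$, with $\mathcal F_0$ trivial, and a linear isometry $U:L^2\to L^2$. The range of $U$ consists of jointly Gaussian centered variables, and
\begin{equation}\label{eq:filtration}
\mathcal F_{k+1}=\sigma\big(UV:\ V\in L^2(\mathcal F_k)\big).
\end{equation}
This space is built by induction, with the convention $L^2(\mathcal F_{-1})=\{0\}$. At step $k$, one sends an orthonormal basis of $L^2(\mathcal F_k)\ominus L^2(\mathcal F_{k-1})$ to new independent standard Gaussian variables.

For a process $X(t)\ge0$ on this space, put
$$
m(t)=\E X(t),\qquad q(t)=\E X(t)^2,\qquad G(t)=1+\mu\,m(t)+g(t)\,UX(t).
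$$
The next proposition justifies the dynamical mean-field equations of \cite{galla,royDMFT} in our setting. It is proved in Appendix \ref{app:mf}.

\begin{prop}\label{prop:mf}
There is a process $X\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] The paths of $X$ and $UX$ are absolutely continuous on each $[t_j,t_{j+1})$, and their total variations on bounded intervals are square integrable. Moreover $X(0)=1$, $\dot X=X(G-X)$ between censuses, and $X$ obeys \eqref{eq:census}.
\item[(ii)] For every $r<\infty$, $\sup_t\|X(t)\|_r$ is bounded by a constant depending only on $r$ and $(\alpha_\infty,\mu,\kappa)$.
\item[(iii)] For all $t$ and $T$, in probability,
$$
\frac{|\Sur_n(t)|}n\to p(t):=\PP(X(t)>0),\qquad
\int_0^Td_2\Big(\frac1n\sum_k\delta_{x_k(s)},\ \mathcal L(X(s))\Big)^2ds\to0 .
$$
\end{enumerate}
\end{prop}

An outcome of the probability space is to be thought of as a species. We write $S_t=\{X(t)>0\}$.

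\paragraph*{Survival is a convex event.} Let $\tilde X$ be the abundance that a species would have if it were never removed, that is, the solution of $\frac{d}{dt}\tilde X=\tilde X(G-\tilde X)$ with $\tilde X(0)=1$. Then
\begin{equation}\label{eq:explicit}
\frac1{\tilde X(t)}=e^{-\int_0^tG}+\int_0^te^{-\int_s^tG}\,ds ,
\end{equation}
and
$$
X(t)=\tilde X(t)\ind_{S_t},\qquad S_t=\{\tilde X(t_j)>\eps\ \text{ for all }t_j\le t\}.
$$

\begin{lem}\label{lem:atoms}
For $t>0$, the law of $\tilde X(t)$ has no atom.
\end{lem}

\begin{proof}
The process $UX(s)-m(s)\,U1$ is uncorrelated with $U1$, hence independent of it. We have $g>0$, $m\ge0$, and $m>0$ near $0$. Once this process is fixed, the right side of \eqref{eq:explicit} is therefore a strictly decreasing function of $U1$.
\end{proof}

Call an event \emph{convex} if it has the form $\{G|_{[0,t]}\in\mathcal K\}$, where $\mathcal K$ is an open convex subset of $L^2(0,t)$. The right side of \eqref{eq:explicit} is a continuous convex function of $G$. Hence the events $\{\tilde X(t)>\ell\}$, $\ell\ge0$, and their finite intersections are convex. In particular $S_t$ is convex. This lets us use the following result.

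\begin{theo}[Harg\'e \cite{harge}]\label{th:harge}
Let $\xi$ be a centered Gaussian vector in $\R^d$, and let $f\ge0$ be bounded and log-concave with $\E f(\xi)=1$. Put $b=\E[\xi f(\xi)]$. Then $\E[\psi(\xi-b)f(\xi)]\le\E\psi(\xi)$ for every convex $\psi:\R^d\to\R_+$.
\end{theo}

Let $R$ be a convex event of positive probability and $\xi=(UV_1,\dots,UV_d)$. The process $G$ is the sum of a linear function of $\xi$ and of a Gaussian process independent of $\xi$. Gaussian measures are log-concave \cite{borell}, so $v\mapsto\PP(R\mid\xi=v)$ is log-concave. Theorem \ref{th:harge} gives
\begin{equation}\label{eq:harge}
\E_R\,\psi(\xi-\E_R\xi)\le\E\psi(\xi),\qquad\text{and in particular}\quad \mathrm{var}_R\,G(t)\le g(t)^2q(t).
\end{equation}
Selection may shift the growth rates of the survivors, but it does not spread them, however small $\PP(R)$ is.

\paragraph*{The Pisier-Xu norm.} To show that a species is never lost, we must control its growth rate at all times simultaneously. We need a norm on paths that dominates the supremum and is compatible both with the logistic equation and with $U$. The logistic equation behaves well for the supremum and for the total variation, but $U$ is unbounded for both. An interpolation norm between the two meets all the requirements.

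For a bounded measurable $f$ on $I=[a,b]$, let $\|f\|_\infty=\sup_I|f|$, let $\|f\|_{BV}$ be $|f(a)|$ plus the total variation of $f$, and define
$$
K(\lambda,f)=\inf_{f_0}\big\{\|f_0\|_{BV}+\lambda\|f-f_0\|_\infty\big\},\qquad
N_I(f)^2=\frac38\int_0^\infty\frac{K(\lambda,f)^2}{\lambda^{3/2}}\,\frac{d\lambda}\lambda .
$$
This is the real interpolation norm with parameters $(3/4,2)$, normalized so that $N_I(1)=1$. We drop $I$ when it is clear. Let $v_1$ be the space of real sequences with finite norm $|f_0|+\sum_j|f_{j+1}-f_j|$.

\begin{theo}[Pisier and Xu \cite{px}; see also {\cite[Chapter 12]{pisier}}]\label{th:px}
For $1/2<\theta<1$, the real interpolation space $(v_1,\ell_\infty)_{\theta,2}$ has type 2. That is, there is $\tau<\infty$ such that
$$
\E\Big\|\sum_i\sigma_if^i\Big\|^2\le\tau^2\sum_i\|f^i\|^2
$$
for every finite family $(f^i)$ in this space, where the $\sigma_i$ are independent uniform signs.
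\end{theo}

From now on, $\tau\ge1$ is this constant for $\theta=3/4$.

\begin{lem}\label{lem:norm}
The following bounds hold on every interval $I=[a,b]$.
\begin{enumerate}
\item[(i)] $\|f\|_\infty\le N(f)\le\|f\|_{BV}$.
\item[(ii)] If $\varphi\ge0$ is monotone, then $N(\varphi f)\le2\|\varphi\|_\infty N(f)$.
\item[(iii)] If $\dot y=\rho\,(h-y)$, with $\rho\ge0$ and $h$ bounded and measurable, then $N(y)\le2|y(a)|+N(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\|\cdot\|_\infty\le\|\cdot\|_{BV}$, we have
$$
\min(1,\lambda)\|f\|_\infty\le K(\lambda,f)\le\min(1,\lambda)\|f\|_{BV},
$$
which gives (i). By the definition of $K$, a linear map of norm at most $C$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_{BV}$ has norm at most $C$ for $N$. This gives (ii).

For (iii), write $y(t)=y(a)e^{-\int_a^t\rho}+Ph(t)$, where
$$
Ph(t)=\int_a^t\rho(s)\,e^{-\int_s^t\rho}\,h(s)\,ds .
$$
The first term has $BV$ norm at most $2|y(a)|$, and $P$ is a contraction for $\|\cdot\|_\infty$. If $h$ is nonnegative and nondecreasing, then $0\le Ph\le h$. Hence $Ph$ is nondecreasing and $\|Ph\|_{BV}\le h(b)=\|h\|_{BV}$. Every function of bounded variation is a difference of two such functions whose norms add up to its own. So $P$ is also a contraction for $\|\cdot\|_{BV}$.
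\end{proof}

\begin{lem}\label{lem:max}
Let $u$ be a positive deterministic Lipschitz function on $I$, and let $Y=X/u$. For every convex event $R$ of positive probability,
$$
\big\|N_I(UY-\E_RUY)\big\|_R\ \le\ \tau\,\big\|N_I(Y)\big\|_2\ <\ \infty .
$$
\end{lem}

\begin{proof}
Finiteness follows from Lemma \ref{lem:norm}(i) and Proposition \ref{prop:mf}(i). Let $\pi\subset I$ be a finite grid containing the endpoints and the censuses in $I$, and put $f^\pi(t)=f(\max\{s\in\pi:s\le t\})$. Sampling a function on $\pi$ and extending a sequence to a step function are contractions for both endpoint norms. Hence $N(f^\pi)\le N(f)$. For the same reason, the step functions on $\pi$ form, up to the normalizing factor, a subspace of $(v_1,\ell_\infty)_{3/4,2}$.

Take independent copies $Y_1,Y_2,\dots$ of $Y^\pi$. Since $U$ is an isometry, the finite-dimensional central limit theorem shows that $k^{-1/2}\sum_{i\le k}\sigma_iY_i$ converges in law to $(UY)^\pi$. By Theorem \ref{th:px} and Fatou's lemma,
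$$
\E N\big((UY)^\pi\big)^2\le\tau^2\,\E N(Y)^2 .
$$
By \eqref{eq:harge} with $\psi=N^2$, the same bound holds for $\E_RN\big((UY-\E_RUY)^\pi\big)^2$.

Now let the mesh tend to zero along nested grids. The step functions converge uniformly, so their $K$-functionals increase to that of the limit. Monotone convergence concludes the proof.
\end{proof}

The constants in Lemmas \ref{lem:norm} and \ref{lem:max} do not depend on the length of $I$ or on the rate $\rho$. This is why the bounds below are uniform in time.

\section{Evolution of diversity without a threshold}\label{sec:hill}

In this section $\eps=0$, so that $X=\tilde X>0$. Define
$$
\mathcal D(t)=\exp\Big(-\E\Big[\frac{X(t)}{m(t)}\log\frac{X(t)}{m(t)}\Big]\Big).
$$

\begin{theo}\label{th:hill}
Assume (A1)--(A3) and $\eps=0$. For every $T$,
$$
\int_0^T\big|n^{-1}e^{H'(t)}-\mathcal D(t)\big|\,dt\ \xrightarrow[n\to\infty]{}\ 0\qquad\text{in probability.}
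$$
There is a universal constant $c>0$ such that, for every $t\ge0$,
\begin{equation}\label{eq:hill-low}
\mathcal D(t)\ \ge\ \frac{m(t)^2}{q(t)}\ \ge\ \frac{c\,\bar\alpha(t)^2}{\log(e/\bar\alpha(t))} .
\end{equation}
Moreover $\limsup_{t\to\infty}\mathcal D(t)\le p^*(\alpha_\infty)$, where $p^*$ is defined by \eqref{eq:pstar} for all $\alpha>0$.
\end{theo}

\begin{rem}\label{rem:pstar}
As $s\to\infty$, we have $\E(Z-s)_+^2\sim2\Phi(-s)/s^2$ and $\log\Phi(-s)\sim-s^2/2$. Hence $p^*(\alpha)\sim2\alpha^2\log(1/\alpha)$ as $\alpha\to0$.
\end{rem}

The quantities $e^{H'}/n$ and $\mathcal D$ are the same functional of a law on $\R_+$. This functional takes values in $[0,1]$ and is $d_2$-continuous at laws with positive mean. The convergence thus follows from Proposition \ref{prop:mf}(iii). The first inequality in \eqref{eq:hill-low} is Jensen's inequality under the probability $(X/m)\,\PP$. We now prove the two remaining bounds.

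\subsection{Proof of the lower bound}

Fix $T$. Set $\gamma=1/\bar\alpha(T)\ge1$ and
$$
\phi=\frac{\eta_1^2}{\gamma^2\log(e\gamma)},
$$
where $\eta_1\in(0,1)$ is a universal constant chosen below. We show that $m^2/q\ge\phi/100$ on $[0,T]$.

\paragraph*{Stages.} We measure abundances against a fictitious species with the average growth rate. This is a variant of the classical passage from LV to replicator equations \cite{hofbauer}. If $\dot u=u(\E G-u)$ and $u>0$, then $Y=X/u$ satisfies
\begin{equation}\label{eq:Y}
\dot Y=X\,(1+\zeta-Y),\qquad \zeta(t)=g(t)\,UY(t).
\end{equation}
A \emph{stage} starts at a time $a$, with $u(a)$ chosen so that $\E Y(a)^2=\phi/4$. It ends at the first time $b$ when $\E Y(b)^2=\phi$, or at $T$ if this comes first. If $b<T$, we double $u$ and start a new stage. The first stage starts at time $0$.

Within a stage, $\|Y\|_2^2$ can only go from $\phi/4$ to $\phi$ by spending time in $[\phi/4,\phi]$. There $u\le2\|X\|_2/\sqrt\phi$, so the derivative of $\log\|Y\|_2$ is bounded on $[0,T]$. Hence there are finitely many stages.

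\paragraph*{The fluctuations are small during a stage.} Let $[a,b]$ be a stage and $t\in[a,b]$. Write $N=N_{[a,t]}$, $\mathcal N(t)=\|N(Y)\|_2$ and $\mathcal E=\{N(\zeta)\le1/2\}$. On $\mathcal E$ we have $|\zeta|\le1/2$, so by \eqref{eq:Y},
\begin{equation}\label{eq:monotone}
\min(Y,\tfrac12)\ \text{is nondecreasing and}\ \max(Y,\tfrac32)\ \text{is nonincreasing on }[a,t].
\end{equation}
Lemma \ref{lem:norm}(iii) always gives $N(Y)\le2Y(a)+1+N(\zeta)$. We distinguish three cases.
\begin{itemize}
\item On $\mathcal E\cap\{Y(t)<1/2\}$, the path $Y$ is nondecreasing, so $N(Y)\le Y(t)$.
\item On $\mathcal E\cap\{Y(t)\ge1/2\}$, we have $1+N(\zeta)\le3Y(t)$.
\item On $\mathcal E^c$, we have $1+N(\zeta)\le3N(\zeta)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:boot}
\mathcal N(t)\le2\|Y(a)\|_2+3\|Y(t)\|_2+3\|N(\zeta)\ind_{\mathcal E^c}\|_2\le4\sqrt\phi+3\|N(\zeta)\ind_{\mathcal E^c}\|_2 .
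\end{equation}

Suppose that $\mathcal N(t)\le6\sqrt\phi$. Apply Lemma \ref{lem:norm}(ii), and Lemma \ref{lem:max} with $R$ the whole space. This gives
$$
\sigma^2:=\E N(\zeta)^2\le4\gamma^2\tau^2\mathcal N(t)^2\le\frac{144\,\tau^2\eta_1^2}{\log(e\gamma)} .
$$
The variable $N(\zeta)$ is a norm of a centered Gaussian process, so $\PP(N(\zeta)>s)\le4e^{-s^2/(8\sigma^2)}$ \cite[Section 3.1]{lt}. For $\eta_1$ small and a universal $C$, it follows that
\begin{equation}\label{eq:tail}
\E\big[N(\zeta)^2\ind_{\mathcal E^c}\big]\le C\,(e\gamma)^{-1/(C\eta_1^2)}\le10^{-4}\phi .
\end{equation}
The last inequality holds for all $\gamma\ge1$ once $\eta_1$ is small enough, because $\gamma^2\log(e\gamma)\le(e\gamma)^3$. This fixes $\eta_1$.

By \eqref{eq:boot}, the bound $\mathcal N(t)\le6\sqrt\phi$ thus implies $\mathcal N(t)\le5\sqrt\phi$. The function $\mathcal N$ starts at $\sqrt\phi/2$. It is continuous, since $N_{[a,t]}(Y)=N_{[a,b]}(Y(\cdot\wedge t))$ and $N\le\|\cdot\|_{BV}$. Hence \eqref{eq:tail} holds for $t=b$. From now on $\mathcal E$ refers to the whole stage. Note that $\PP(\mathcal E^c)\le4\cdot10^{-4}\phi$.

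\paragraph*{Conclusion.} We claim that every stage starts with
\begin{equation}\label{eq:start}
\E\min(Y(a),\tfrac12)\ge0.15\,\phi .
\end{equation}
For the first stage, $Y(0)=\sqrt\phi/2$ and this is clear. Consider a stage that ends with $\E Y(b)^2=\phi$. On $\mathcal E$ we use \eqref{eq:monotone}, and on $\mathcal E^c$ we use $Y(b)\le\max(Y(a),1+\|\zeta\|_\infty)$. We obtain
$$
Y(b)^2\le Y(a)^2+\min(Y(b),\tfrac32)^2+9N(\zeta)^2\ind_{\mathcal E^c}.
$$
So $\E\min(Y(b),\frac32)^2\ge0.7\,\phi$. The next stage starts from $Y(b)/2$, and $\min(y,\frac32)^2\le\frac92\min(\frac y2,\frac12)$ for $y\ge0$. This proves \eqref{eq:start}.

By \eqref{eq:monotone} and \eqref{eq:start}, at every time of a stage we have
$$
\E Y\ge0.15\,\phi-\tfrac12\PP(\mathcal E^c)\ge\phi/10\qquad\text{and}\qquad\E Y^2\le\phi .
$$
Hence $m^2/q=(\E Y)^2/\E Y^2\ge\phi/100$. \qed

\subsection{Proof of the upper bound}

Here constants may depend on the parameters of the model but not on time. By \eqref{eq:hill-low}, $q\le Cm^2$. Hence
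$$
\dot m=\E[XG]-q\ge m-C'q\ge m-C''m^2,
$$
and $m_*=\inf_tm(t)>0$.

Let $\Sigma_t=\int_0^tX$ and $\Gamma_t=\int_0^tG$, so that $\log X(t)=\Gamma_t-\Sigma_t$. The variable $\Gamma_t$ is Gaussian. Write its law as that of $s_t(Z+\delta_t)$, where $s_t=\|\int_0^tgX\|_2$. We have $\|\Sigma_t\|_2\ge m_*t$ and $s_t=g_\infty\|\Sigma_t\|_2+o(t)$. Since $(\Gamma_t)_+\le\Sigma_t+X(t)$,
$$
\E(Z+\delta_t)_+^2\le\frac{(\|\Sigma_t\|_2+C)^2}{s_t^2}\ \xrightarrow[t\to\infty]{}\ \alpha_\infty^2 .
$$
Thus $\limsup_t\Phi(\delta_t)\le p^*(\alpha_\infty)$.

Fix $\ell\in(0,1/e)$ and put $\xi=X(t)/m(t)$. The event $\{\xi>\ell\}$ is contained in $\{\Gamma_t>\log(\ell m_*)\}$, and $s_t\to\infty$. Its probability $\pi_t$ therefore satisfies $\limsup_t\pi_t\le p^*(\alpha_\infty)$. Let $w=\E[\xi\ind_{\{\xi>\ell\}}]\in[1-\ell,1]$. Jensen's inequality on $\{\xi>\ell\}$ gives
$$
\log\mathcal D(t)\le\ell\log\frac1\ell+w\log\frac{\pi_t}w\le\ell\log\frac1\ell+\ell+(1-\ell)\log\pi_t .
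$$
Let $t\to\infty$, then $\ell\to0$. \qed

\section{The proportion of surviving species}\label{sec:main}

\begin{theo}\label{th:main}
There is a universal constant $c>0$ with the following property. Assume (A1)--(A3), and let $p(t)$ be the limit in probability of $|\Sur_n(t)|/n$.
\begin{enumerate}
\item[(i)] There is $\eps_0>0$, depending only on $(\alpha_\infty,\mu,\kappa)$, such that for $0<\eps\le\eps_0$,
$$
p(t)\ge c\,\bar\alpha(t)^2\qquad\text{for every }t\ge0 .
$$
\item[(ii)] For every $\eps\in(0,1)$, $\ \lim_{t\to\infty}p(t)\le\alpha_\infty^2$.
\end{enumerate}
\end{theo}

\begin{rem}
The final variance of an interaction coefficient is $v=1/(\alpha_\infty^2n)$. For $\alpha_\infty\le1$ and $0<\eps\le\eps_0$, the quantity $n\lim_tp(t)$ thus lies between $c/v$ and $1/v$, however large the initial pool is compared with $1/v$. By Remark \ref{rem:pstar}, extending \eqref{eq:pstar} to small $\alpha$ overestimates it by a factor of order $\log(1/\alpha)$.
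\end{rem}

\subsection{Proof of the lower bound}

Fix $T$ and set
$$
\gamma=g(T),\qquad\eta=\frac1{100\,\tau},\qquad\beta=\min\Big(1,\frac{\eta^2}{\gamma^2}\Big),
$$
so that $\gamma\sqrt\beta\le\eta$. We show that $p(T)\ge\beta/2$, which is (i) with $c=\eta^2/2$. All times below lie in $[0,T]$. Since $\gamma\le g_\infty$ and $\beta\ge\min(1,\eta^2\alpha_\infty^2)$, all the constants below can be chosen to depend only on $(\alpha_\infty,\mu,\kappa)$.

We may assume that $p(T)<\beta$. Let $t_*$ be the first census with $p(t_*)<\beta$. By Lemma \ref{lem:atoms}, there is $\ell\in[0,\eps)$ such that the event
$$
R=\{X(t_*^-)>\ell\}
$$
has probability exactly $\beta$. This event is convex. It contains $S_{t_*}$, and all its species are alive before $t_*$. Put
$$
r(t)=\E_RG(t),\qquad\nu(t)=\|X(t)\ind_{R^c}\|_2 .
$$
Note that $\nu=0$ from time $t_*$ on.

Step 1 shows that the species of $R$ tend to grow whenever the other species are negligible. Step 2 shows that few of the species that are well above the threshold at $t_*$ are removed later. Step 3 shows that most species of $R$ are in this situation.

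\paragraph*{Step 1: the mean growth rate on $R$.} We prove that there are constants $c_0,C_0>0$ such that, for $s\le t$,
\begin{equation}\label{eq:growth}
\int_s^t\big(r-2\gamma\sqrt q\big)\ \ge\ c_0(t-s)-C_0-C_0\int_s^t\nu .
\end{equation}
By Proposition \ref{prop:mf}(ii), $m$, $q$, $\|G\|_2$ and $|r|$ are bounded by a constant. By \eqref{eq:harge},
$$
\|(G-r)\ind_R\|_2\le\gamma\sqrt{\beta q}\le\eta\sqrt q .
$$
Between censuses we thus have
$$
\dot m+q=\E[XG]=rm+\E[X(G-r)]\le rm+\eta q+C\nu .
$$
Also $m\le\sqrt{\beta q}+\nu$, so $2\gamma m\sqrt q\le2\eta q+C\nu$. Since $3\eta\le1/2$,
\begin{equation}\label{eq:g1}
m\,(r-2\gamma\sqrt q)\ge\dot m+\frac q2-C\nu .
\end{equation}
Next, let $C_1\ge|\mu|+\gamma/\sqrt\beta+2\gamma$ be a constant. The definition of $G$ gives
\begin{equation}\label{eq:g2}
r-2\gamma\sqrt q\ge1-C_1\sqrt q\ge\frac12-\frac{C_1^2}2\,q .
\end{equation}
Multiply \eqref{eq:g2} by $m_0=C_1^{-2}$ and add \eqref{eq:g1}:
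$$
(m+m_0)(r-2\gamma\sqrt q)\ge\dot m+\frac{m_0}2-C\nu .
$$
Now divide by $m+m_0$ and integrate. The function $m$ is bounded and only jumps downwards, so $\int_s^t\dot m/(m+m_0)$ is bounded below by a constant. This proves \eqref{eq:growth}.

\paragraph*{Step 2: after time $t_*$.} Let $u_0$ be a constant with $u_0^2\ge\sup_tq(t)/\beta$. On $I=[t_*,T]$, define a reference abundance by $\dot u=u(r-u)$ and $u(t_*)=u_0$. By \eqref{eq:growth} with $\nu=0$,
$$
\frac1{u(t)}=\frac{e^{-\int_{t_*}^tr}}{u_0}+\int_{t_*}^te^{-\int_s^tr}\,ds\ \le\ e^{C_0}\Big(\frac1{u_0}+\frac1{c_0}\Big)=:\frac1{u_1} .
$$
Put $Y=X/u$ and $\tilde Y=\tilde X/u$. Then
\begin{equation}\label{eq:Ytilde}
\frac{d\tilde Y}{dt}=\tilde X\,(1+\zeta-\tilde Y),\qquad\zeta=\frac{G-r}u=g\cdot(UY-\E_RUY).
\end{equation}
On $S_{t_*}$, the path $Y$ is $\tilde Y$ multiplied by a monotone indicator function. Off $S_{t_*}$, it vanishes. By Lemma \ref{lem:norm},
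$$
N_I(Y)\le2\big(2Y(t_*)+1+N_I(\zeta)\big).
$$
The choice of $u_0$ gives $\|Y(t_*)\|_R\le1$. Since $Y$ vanishes off $R$, we have $\|N_I(Y)\|_2=\sqrt\beta\,\|N_I(Y)\|_R$. Lemmas \ref{lem:norm}(ii) and \ref{lem:max} now yield
$$
\|N_I(\zeta)\|_R\le2\gamma\tau\sqrt\beta\,\|N_I(Y)\|_R\le4\tau\eta\,\big(3+\|N_I(\zeta)\|_R\big).
$$
The left side is finite and $4\tau\eta=1/25$, so $\|N_I(\zeta)\|_R\le1/8$. Hence
\begin{equation}\label{eq:quiet}
\PP_R\Big(\sup_I|\zeta|>\frac12\Big)\le\frac1{16} .
\end{equation}
When $\sup_I|\zeta|\le1/2$, equation \eqref{eq:Ytilde} shows that $\min(\tilde Y,\frac12)$ is nondecreasing. In that case
$$
\tilde X(t)\ge u_1\min\Big(\frac{\tilde X(t_*)}{u_0},\frac12\Big),\qquad t\in I .
$$
Set $\Lambda=u_0/u_1\ge1$. For $\eps<u_1/2$ we conclude that
\begin{equation}\label{eq:survive}
R\ \cap\ \{\tilde X(t_*)>\Lambda\eps\}\ \cap\ \Big\{\sup_I|\zeta|\le\frac12\Big\}\ \subset\ S_T .
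\end{equation}

\paragraph*{Step 3: before time $t_*$.} We prove that, for $\eps$ small enough,
\begin{equation}\label{eq:margin}
\PP_R\big(\tilde X(t_*)\le\Lambda\eps\big)\le\frac13 .
\end{equation}
Fix a constant $T_0$ with $c_0T_0>C_0+2+\log\Lambda$. Let $s_*$ be the largest $t_j\le t_*-T_0$, or $s_*=0$ if $t_*<T_0$. The interval $J=[s_*,t_*)$ has length at most $T_0+1$. Let
$$
F=\Big\{\int_J(|G|+X)\le\frac12\log\frac1\eps\Big\} .
$$
By Markov's inequality, $\PP(F^c)\le C/\log(1/\eps)$. As long as a species is alive, $|\frac d{dt}\log X|\le|G|+X$. Therefore, on $F$,
\begin{equation}\label{eq:low}
0<X(t^-)\le\Lambda\eps\ \text{ for some }t\in(s_*,t_*]\quad\Longrightarrow\quad X\le\Lambda\sqrt\eps\ \text{ on }J .
\end{equation}
A species outside $R$ is either absent at $s_*$ or removed at a census in $(s_*,t_*]$. By \eqref{eq:low}, we have on $J$
$$
\nu\le\Lambda\sqrt\eps+\sup_t\|X(t)\|_4\ \PP(F^c)^{1/4}.
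$$
We can thus choose $\eps_0<u_1/2$ such that, for $\eps\le\eps_0$,
$$
C_0\int_J\nu\le1,\qquad(T_0+1)\Lambda\sqrt\eps<1,\qquad\PP_R(F^c)\le\frac1{12} .
$$

It remains to show that $F'=R\cap F\cap\{\tilde X(t_*)\le\Lambda\eps\}$ satisfies $\PP_R(F')\le1/4$. On $F'$, \eqref{eq:low} gives $X\le\Lambda\sqrt\eps<1$ on $J$. If $t_*<T_0$, this contradicts $X(0)=1$, so $F'$ is empty. Otherwise $J$ has length at least $T_0$. On $F'$ we have $X(s_*)>\eps$, so
$$
\int_JG=\log\frac{X(t_*^-)}{X(s_*)}+\int_JX\le\log\Lambda+1 .
$$
On the other hand, \eqref{eq:growth} and the choice of $T_0$ give
$$
\E_R\int_JG\ >\ \log\Lambda+1+2\gamma\int_J\sqrt q .
$$
By \eqref{eq:harge}, the standard deviation of $\int_JG$ under $\PP_R$ is at most $\gamma\int_J\sqrt q$. Chebyshev's inequality gives $\PP_R(F')\le1/4$, and \eqref{eq:margin} follows.

Combining \eqref{eq:quiet}, \eqref{eq:survive} and \eqref{eq:margin}, we get $p(T)\ge\beta\,(1-\frac1{16}-\frac13)\ge\beta/2$. \qed

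\subsection{Proof of the upper bound}

Let $S=\bigcap_tS_t$ and $p=\PP(S)=\lim_tp(t)$. We may assume that $p>0$.

\paragraph*{Time averages form an equilibrium.} The averages $t_j^{-1}\int_0^{t_j}X$ are bounded in $L^2$. Let $V$ be a weak limit along a subsequence. On $S$ we have
$$
\int_0^{t_j}(G-X)=\log X(t_j)\in[\log\eps,\ X(t_j)],
$$
which is bounded in $L^2$. Off $S$, $X(t)$ tends to zero almost surely, and in $L^2$ by Proposition \ref{prop:mf}(ii). Since $U$ is weakly continuous and $g(t)\to g_\infty$,
\begin{equation}\label{eq:V}
V=(1+\mu\,\E V+g_\infty UV)\,\ind_S .
\end{equation}
In particular $V\ne0$.

\paragraph*{Conditional variances.} The following computation is close in spirit to the way the Almeida-Thouless condition arises in Bolthausen's iteration \cite{bolthausen}. Put $V_{-1}=0$, $V_k=\E[V\mid\mathcal F_k]$ for $k\ge0$, and $\varrho_k=\|V-V_k\|_2$. The sequence $(\varrho_k)$ is nonincreasing, and $\varrho_{-1}>0$.

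Suppose that $\varrho_{k-1}>0$. By \eqref{eq:filtration}, $UV_{k-1}$ is $\mathcal F_k$-measurable. The standard Gaussian variable $Z_k=U(V-V_{k-1})/\varrho_{k-1}$ is orthogonal to $UL^2(\mathcal F_{k-1})$, hence independent of $\mathcal F_k$. By \eqref{eq:V}, on $S$ we have $V-V_k=g_\infty\varrho_{k-1}(Z_k+b_k)$ for some $\mathcal F_k$-measurable $b_k$. Therefore
$$
\varrho_k^2\ \ge\ g_\infty^2\,\varrho_{k-1}^2\,\E\big[(Z_k+b_k)^2\ind_S\big]\ >\ 0 .
$$
By induction every $\varrho_k$ is positive, and so $\E[(Z_k+b_k)^2\ind_S]\le\alpha_\infty^2$ for all $k$.

For $M>0$, the function $b\mapsto\E\min((Z+b)^2,M)$ is minimal at $b=0$. Truncating at $M$ and replacing $\ind_S$ by $\PP(S\mid\mathcal F_k)$, we get
$$
\alpha_\infty^2\ \ge\ p\ \E\min(Z^2,M)-M\,\big\|\ind_S-\PP(S\mid\mathcal F_k)\big\|_1 .
$$
Let $k\to\infty$, then $M\to\infty$. This gives $p\le\alpha_\infty^2$. \qed

\section{Discussion}

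The simulations of \cite{cmn} show diversity falling when the habitat shrinks, within the range where a stable equilibrium exists. Theorems \ref{th:hill} and \ref{th:main} describe how far it falls beyond that range, for dissipative systems in the mean-field limit. If $\alpha$ is read as a habitat size, as in \cite{cmn}, they give a species-area law with exponent two in $\alpha$. With a small threshold, a sudden incident and a slow decline towards the same $\alpha_\infty$ leave proportions of survivors that differ by at most a universal factor. The feedback between fluctuations and extinctions described in \cite{roy} cannot overshoot May's bound by more than that factor.

Several questions remain open. The first is the order of the limits. Since $\Sur_n(t)$ decreases with $t$, Theorem \ref{th:main}(ii) also bounds the number of species that survive forever in the finite system, by $(\alpha_\infty^2+o(1))\,n$ with high probability. The lower bounds, in contrast, concern fixed time intervals, although their constants do not depend on the interval. We do not exclude further losses at times that grow with $n$.

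The second is sharpness. The constant $c$ comes from the type constant $\tau$ and is surely far from optimal. We do not know whether $\lim_tp(t)/\alpha_\infty^2$ converges as $\alpha_\infty\to0$ for natural histories, nor whether the logarithms in Theorem \ref{th:hill} are needed.

Finally, two assumptions play a structural role. The independence of $A_{k\ell}$ and $A_{\ell k}$ makes the growth rate Gaussian and survival a convex event. In the elliptic model of \cite{bunin,ghn}, a memory term appears and \eqref{eq:explicit} no longer applies. The monotonicity of $\alpha$ enters through Lemma \ref{lem:norm}(ii). A seasonal habitat has infinite total variation, and our argument does not decide whether repeated disturbances can erode diversity further than a single loss.

\appendix

\section{Remaining proofs}

We use the following result of \cite{ybk}. If an $n\times n$ matrix has i.i.d.\ centered entries with variance $s^2$ and finite fourth moment, its spectral norm divided by $\sqrt n$ tends to $2s$. In particular, $\|W\|\le3$ with probability tending to one.

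\subsection{Details on Remark \ref{rem:diss}}\label{app:diss}

Write $W=W'+W''$, where the entries of $\sqrt n\,W'$ are those of $A$, truncated at a level $K$ and recentered. For $K$ large, $\|W''\|\le\alpha_\infty/8$ with probability tending to one.

A given $k\times k$ submatrix of $\sqrt n\,W'$ has norm at most $CK(\sqrt k+s)$, except with probability $2e^{-s^2}$ \cite[Theorem 4.4.5]{vershynin}. There are at most $e^{\delta n\log(e/\delta)}$ sets of $\lfloor\delta n\rfloor$ indices. So for $\delta$ small, with probability tending to one, every principal submatrix of $W$ of size at most $\delta n$ has norm at most $\alpha_\infty/4$.

For $\bs v\ge0$, let $\bs v'=\bs v\ind_{\{\bs v>\av{\bs v}/\delta\}}$ and $\bs v''=\bs v-\bs v'$. Then $\bs v'$ has at most $\delta n$ nonzero entries, and $\|\bs v''\|_n^2\le\av{\bs v}^2/\delta$. Hence
$$
g_\infty|\av{\bs v\,W\bs v}|\le\frac14\|\bs v\|_n^2+6g_\infty\|\bs v\|_n\|\bs v''\|_n\le\frac12\|\bs v\|_n^2+\frac{36g_\infty^2}\delta\av{\bs v}^2 .
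$$
Thus (A3) holds with $\kappa=1/2$ when $\mu\le-36g_\infty^2/\delta$.

\subsection{Finite iterations}

An \emph{iteration} is given by Lipschitz functions $\varphi_l:\R^{l-1}\to\R$ for $1\le l\le K$, where $\varphi_1$ is a constant. It defines vectors and random variables by
$$
\bs\theta^l=W\varphi_l(\bs\theta^1,\dots,\bs\theta^{l-1}),\qquad\Theta^l=U\varphi_l(\Theta^1,\dots,\Theta^{l-1}).
$$
Results of the following kind are known under various assumptions \cite{geman,bolthausen,golikov}. We give a proof under (A1).

\begin{lem}\label{lem:iter}
The empirical measure of $(\bs\theta^1,\dots,\bs\theta^K)$ converges in probability, for $d_2$, to the law of $(\Theta^1,\dots,\Theta^K)$.
\end{lem}

\begin{proof}
Put $\bs v^l=\varphi_l(\bs\theta^1,\dots,\bs\theta^{l-1})$ and $V^l=\varphi_l(\Theta^1,\dots,\Theta^{l-1})$. By induction on $K$, we may assume that the empirical measure of $(\bs v^l)_{l\le K}$ converges for $d_2$ to the law of $(V^l)_{l\le K}$.

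For $a\in\R^{2\times K}$, run the iteration while overwriting the first two coordinates of each $\bs\theta^l$ by $a_{1l}$ and $a_{2l}$. Call $\bs v^l(a)$ the resulting vectors. They depend on $W$ only through the matrix $W^\circ$ formed by its rows $3,\dots,n$. When $\|W^\circ\|\le3$,
$$
\|\bs v^l(0)\|_n\le C,\qquad|\bs v^l(a)-\bs v^l(a')|\le C\sum_{i\le2,\ j<l}|a_{ij}-a'_{ij}| ,
$$
with $C$ independent of $n$. Moreover $\bs v^l=\bs v^l(a^*)$, where $a^*_{il}=\theta^l_i$.

Let $\bs w_1,\bs w_2$ be the first two rows of $W$, and let $b_{il}=\bs w_i\cdot\bs v^l(0)$. Since $a^*_{il}=\bs w_i\cdot\bs v^l(a^*)$, induction on $l$ gives $|a^*|\le C|b|$ when $\|W\|\le3$. By independence and (A1),
\begin{equation}\label{eq:four}
\E\big[|a^*|^4\ind_{\{\|W\|\le3\}}\big]\le C\,\E\big[|b|^4\ind_{\{\|W^\circ\|\le3\}}\big]\le C .
\end{equation}
For fixed $a$, the variable $\bs w_i\cdot(\bs v^l(a)-\bs v^l(0))$ is centered given $W^\circ$, with conditional variance $O(1/n)$ when $\|W^\circ\|\le3$. It is also $C$-Lipschitz in $a$ when $\|W\|\le3$. So it tends to zero in probability, uniformly on compact sets. By \eqref{eq:four}, it follows that $a^*-b\to0$ and $\|\bs v^l(0)-\bs v^l\|_n\to0$ in probability.

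Consequently, the normalized Gram matrix of the $\bs v^l(0)$ converges to the Gram matrix of the $V^l$, and $\max_k|v^l_k(0)|/\sqrt n\to0$. Apply Lindeberg's theorem conditionally on $W^\circ$. The two rows of $b$, and hence of $a^*$, converge in law to two independent copies of $(UV^l)_l=(\Theta^l)_l$.

The coordinates are exchangeable. The empirical average of any bounded continuous function therefore has the right limiting mean and a vanishing variance. This gives weak convergence in probability, and \eqref{eq:four} upgrades it to convergence for $d_2$.
\end{proof}

Write $\bs v\rightsquigarrow V$ if, for every $\delta>0$, there are an iteration and a Lipschitz function $\varphi$ such that
$$
\|V-\varphi(\Theta)\|_2\le\delta\qquad\text{and}\qquad\PP\big(\|\bs v-\varphi(\bs\theta)\|_n>\delta\big)\to0 .
$$
By Lemma \ref{lem:iter}, this implies the $d_2$-convergence of the empirical measure. Since iterations can be concatenated, the relation is preserved by Lipschitz functions of finitely many vectors. It also implies $W\bs v\rightsquigarrow UV$ and $\av{\bs v}\bs1\rightsquigarrow\E V$. Finally, it is stable under approximation of both sides in quadratic norm.

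\subsection{Proof of Proposition \ref{prop:mf}}\label{app:mf}

We work on the event where $\|W\|\le3$ and the inequality in (A3) holds. There $\frac d{dt}\av{\bs x}\le\av{\bs x}-\kappa\|\bs x\|_n^2$, and censuses only decrease $\av{\bs x}$. So the solution is global, and
\begin{equation}\label{eq:apriori}
\av{\bs x(t)}\le\frac1\kappa,\qquad\int_t^{t+1}\|\bs x\|_n^2\le\frac2{\kappa^2} .
\end{equation}
We construct $X$ successively on the intervals $[a,b]=[t_j,t_{j+1}]$. The induction hypothesis, clear for $a=0$, is that for every $M>0$
\begin{equation}\label{eq:IH}
\bs x(a)\wedge M\rightsquigarrow X(a)\wedge M,\qquad\av{\bs x(a)}\to\E X(a),\qquad\PP(X(a)>M)\le Ce^{-M^2/C}.
\end{equation}
Until the last paragraph, constants may depend on $j$ but not on $n$ or $M$. Until the census is applied, values at $b$ are left limits.

\paragraph*{Truncation.} For $M\ge1$, let $\chi$ be the projection onto $[-M,M]$, and solve
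$$
\dot{\bs y}=\bs y\,\big(\chi(1+B_t\bs y)-\bs y\big),\qquad\bs y(a)=\bs x(a)\wedge M .
$$
The solution stays in $[0,M]^n$ and has the same support as $\bs x$. If $\bs y$ is first projected onto $[0,M]^n$, the vector field is Lipschitz for $\|\cdot\|_n$, uniformly in $n$.

Let $Y^M$ solve the corresponding equation in $L^2$, with $1+B_t\bs y$ replaced by $G^M=1+\mu\E Y^M+g\,UY^M$. Since $g$ is monotone and bounded, Euler's scheme converges for both equations, uniformly in $n$. Hence $\bs y(t)\rightsquigarrow Y^M(t)$. Moreover,
\begin{equation}\label{eq:YM}
0\le Y^M(t)\le X(a)+\frac14\int_a^t(G^M)^2 .
\end{equation}

\paragraph*{Comparison with the true solution.} Put $\bs z=\bs x-\bs y$ and $\bs e=1+B_t\bs y-\chi(1+B_t\bs y)$. We use Volterra's function
$$
\bs d=\bs z-\bs y\log(\bs x/\bs y)\ge0,
$$
set to zero on absent species. Differentiation gives
$$
\frac d{dt}\av{\bs d}=-\av{\bs z\,(I-B_t)\bs z}+\av{\bs z\,\bs e}+\av{(\chi(1+B_t\bs y)-\bs y)\,\bs d} .
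$$
The last term is at most $M\av{\bs d}$. From $d_k=\int_{y_k}^{x_k}\frac{s-y_k}s\,ds$ we get
\begin{equation}\label{eq:d}
\bs z^2\le2\max(\bs x,\bs y)\,\bs d,\qquad(\bs z\wedge M)^2\le4M\,\bs d .
\end{equation}
Split $\bs z=(\bs z-M)_++\bs z\wedge M$ and apply (A3) to the first part. This gives
$$
\av{\bs z\,(I-B_t)\bs z}\ge\frac\kappa2\|\bs z\|_n^2-C\|\bs z\wedge M\|_n^2 .
$$
Therefore $\frac d{dt}\av{\bs d}+\frac\kappa4\|\bs z\|_n^2\le CM\av{\bs d}+C\|\bs e\|_n^2$. By Gronwall's lemma,
\begin{equation}\label{eq:gronwall}
\av{\bs d(t)}+\int_a^t\|\bs z\|_n^2\ \le\ Ce^{CM}\Big(\av{(\bs x(a)-M)_+}+\int_a^t\|\bs e\|_n^2\Big).
\end{equation}
As $n\to\infty$, the bracket converges in probability to
$$
\E(X(a)-M)_++\int_a^t\E(|G^M|-M)_+^2 .
$$

\paragraph*{Removing the truncation.} Let $b_M$ be the largest $t\le b$ such that $\int_a^t\|Y^M\|_2^2\le1+4/\kappa^2$. Since $G^M(s)$ is Gaussian,
$$
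\|G^M(s)^2\|_r\le C_r\big(1+\|Y^M(s)\|_2^2\big).
$$
By \eqref{eq:YM}, $Y^M$ is then bounded in every $L^r$ on $[a,b_M]$, uniformly in $M$. In particular $G^M$ has bounded mean and variance there. For $t\le b_M$, the limit of the right side of \eqref{eq:gronwall} is thus at most $\omega_M=Ce^{CM-M^2/C}$. Together with \eqref{eq:apriori}, this gives
$$
\int_a^{b_M}\|Y^M\|_2^2\le\frac4{\kappa^2}+2\omega_M .
$$
Hence $b_M=b$ for $M$ large.

By \eqref{eq:d}, $\av{|\bs z(t)|}\le C\sqrt{M\omega_M}$ with probability tending to one. Comparing two truncations through $\bs x$, we see that $(Y^M)$ is a Cauchy family in $C([a,b];L^1)$. By the moment bounds, it converges in $C([a,b];L^r)$ for every $r$. The limit $X$ solves $\dot X=X(G-X)$ in $L^2$. The first two properties in \eqref{eq:IH} hold at every time of $[a,b]$. The integrated convergence in (iii) follows from \eqref{eq:gronwall} and the triangle inequality.

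The derivatives $\dot X$ and $U\dot X$ are bounded in $L^2$. Integrating jointly measurable versions of them gives versions of $X$ and $UX$ with the regularity stated in (i). The process $G$ is Gaussian with bounded paths, so $\sup_{[a,b]}|G|$ has a Gaussian tail \cite[Section 3.1]{lt}. Since $X\le\max(X(a),\sup_{[a,b]}|G|)$, the third property in \eqref{eq:IH} holds as well.

\paragraph*{The census.} If $\eps=0$, there is nothing to do. If $\eps>0$, Lemma \ref{lem:atoms} gives $\PP(X(b^-)=\eps)=0$; its proof only uses the process on $[0,b)$. We can therefore approximate $\ind_{(\eps,\infty)}$ by Lipschitz functions. This yields \eqref{eq:IH} after the census, together with $|\Sur_n(b)|/n\to\PP(X(b)>0)$. The set $\Sur_n$ is constant between censuses, so (i) and (iii) are proved.

\paragraph*{Uniform moments.} The bound $\int_t^{t+1}q\le2/\kappa^2$ passes to the limit from \eqref{eq:apriori}. We have $X(G-X)\le\frac12(1+G^2)-X$, and censuses only decrease $X$. Hence
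$$
X(t)\le1+\frac12\int_0^te^{-(t-s)}\big(1+G(s)^2\big)\,ds .
$$
Finally $\|G(s)^2\|_r\le C_r(1+q(s))$, where $C_r$ depends only on $r$, $\alpha_\infty$ and $\mu$. This proves (ii). \qed

\end{document}
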